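# Projection Bounds and Single-Exponential Expected Time for Geometric Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection bound of Hadley, Rendl and Wolkowicz is extended to subproblems in which groups of facilities are assigned to groups of locations. Branch and Bound with this bound solves the symmetric quadratic assignment problem of size $n$ exactly in $2^{O(n)}$ expected operations, if the flows are Gaussian and the distance matrix either has fixed rank or consists of the rectilinear distances of well-spread points in fixed dimension. On the rectilinear square grid, with the same flows and no linear term, the Gilmore–Lawler bound needs $n!/2^{O(n)}$ such subproblems with high probability. A more expensive bound handles arbitrary flows in $[-1,1]$ perturbed by Gaussian noise of standard deviation $\sigma\le1$, in $(2/\sigma)^{O(n)}$ expected operations. This also holds for Euclidean distances of well-spread points in fixed dimension at least three. For such points in the Euclidean plane we obtain $(\sigma^{-1}\log n)^{O(n)}$.

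**Key Words:** quadratic assignment problem, orthogonal projection, eigenvalue bounds, Branch and Bound, smoothed analysis.

## 1 Introduction

Given symmetric $n\times n$ matrices $A$ of flows and $B$ of distances, and a matrix $C$ of linear costs, the *Quadratic Assignment Problem* QAP asks for a permutation matrix $X$ that minimizes

$$f(X)=tr\,(AXB+C)X^t .$$

Hadley, Rendl and Wolkowicz [15] introduced their projection bound PB because the search trees produced by the Gilmore–Lawler bound GLB [13, 17] grew too fast. They eliminate the row and column sum constraints, bound the remaining quadratic term by eigenvalues, and treat the linear term as a linear assignment problem. Minimizing the two terms jointly over the projected orthogonal relaxation is NP-hard [7]. A refinement of PB [1] led to the solution of long-standing benchmarks [2], and recent solvers use semidefinite bounds [16]. These successes leave open whether an eigenvalue bound changes the *order of growth* of the search.

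The natural goal is a running time $c^n$ in place of $n!$, see [23]. Dynamic programming achieves this for locations on a line [18], and a separator method does so for flow graphs with small separators [6]. Dyer, Frieze and McDiarmid [11] showed that certain Branch and Bound methods based on linear programming need superexponential time for independent random costs. For the worst case there is a lower bound $2^{\Omega(n\log n)}$ conditional on the Exponential Time Hypothesis [8]. That hypothesis has since been reported refuted, see [21], and nothing below depends on it.

In this paper we reach the goal $c^n$, in expectation, for dense problems with geometric distances. We consider matrices $B$ of fixed rank, which include the squared Euclidean distances of *any* points in fixed dimension. We also consider rectilinear and Euclidean distances of well-spread points in fixed dimension $d\ge2$. Dense subsets of cubic grids and uniformly random points are well spread. There are three results.

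a) For Gaussian flows, arbitrary $C$, and rectilinear or fixed-rank $B$, a blockwise version of PB solves QAP in $2^{O(n)}$ expected operations (Theorem 5.1).

b) For Gaussian flows on the rectilinear square grid with $C=0$, GLB needs $n!/2^{O(n)}$ nodes with high probability, under every branching rule that assigns groups of facilities to groups of locations (Theorem 6.1).

c) For *arbitrary* flows in $[-1,1]$ perturbed by Gaussian noise of size $\sigma\le 1$, and arbitrary $C$, all the above classes can be solved in $(2/\sigma)^{O(n)}$ expected operations. The one exception is the Euclidean plane, where we lose a factor $(\log n)^{O(n)}$ (Theorem 5.2).

The algorithms always return an optimal permutation. We know of no earlier single-exponential bound for these classes.

We branch by recursive subdivision of the locations, as in min-cut placement [5]. Projection makes the error of the bound decrease faster than the diameter of the cells. In continuous optimization this is the known remedy for the cluster problem [10]. Our main task is to count the nodes that lie within this error of the optimum. Nearly optimal solutions also govern the probabilistic analysis of binary programs [4, 9]. We count them by showing that a small shift of the flows moves the optimum close to any given nearly optimal node.

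Section 2 describes the model and Section 3 the blockwise projection. Section 4 contains the counting argument, from which the running times are derived in Section 5. Section 6 gives the comparison with GLB.

## 2 Geometric QAPs with random flows

We write $\langle M,N\rangle:=tr\,MN^t$. The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The vector of all ones is $u$, the vector of eigenvalues of $M$ is $\lambda(M)$, and $\langle a,b\rangle_-$ is the least scalar product of $a$ with a rearrangement of $b$.

A permutation $\pi$ sends facility $i$ to location $\pi(i)$, and its matrix $X$ has $x_{i\pi(i)}=1$. For a matrix $M$ or a vector $z$ indexed by the locations, put $M^\pi:=XMX^t$ and $z^\pi:=Xz$. Thus $f(\pi)=\langle A,B^\pi\rangle+\langle C,X\rangle$. The minimum is denoted by $f^*$.

**Theorem 2.1** [12] *If $M,N$ are symmetric and $Y$ is orthogonal, then $tr\,MYNY^t\ge\langle\lambda(M),\lambda(N)\rangle_-$.*

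The locations are points of $[0,1)^d$, possibly repeated. At *level* $\ell\ge0$ we put $k:=2^\ell$ and divide $[0,1)^d$ into $k^d$ equal half-open cubes. The locations in a nonempty cube form a *cell*. Those whose $a$-th coordinate lies in an interval $[(s-1)/k,s/k)$ form a *slab* of direction $a$.

Let $L$ be the largest power of two with $L^d\le n$. The locations are *well spread*, with constant $\kappa$, if $d\ge2$ and, for $k=L$,

$$|S|\le\kappa n/L\ \text{ for all slabs }S,\qquad\sum_{\text{cells }c}|c|^2\le\kappa n. \tag{2.1}$$

This holds for any $n$ distinct points of a cubic lattice that has $O(n)$ points in the unit cube. It also holds with high probability for independent points drawn from a bounded density. We treat three classes.

**(R)** $b_{pq}=\|p-q\|_1$, and the locations are well spread.

**(E)** $b_{pq}=\|p-q\|_2$, and the locations are well spread.

**(F)** $B$ is any symmetric matrix of rank $d\ge1$.

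In class (F) write $B=\sum_{a=1}^d\epsilon_az_az_a^t$ with signs $\epsilon_a$ and orthogonal vectors $z_a$. After scaling $B$ and $C$, the entries of the $z_a$ lie in $(-\frac12,\frac12)$. We give location $p$ the coordinates $p_a:=z_a(p)+\frac12$.

The flows follow the smoothed model of [20],

$$A=A_0+\sigma G,\qquad\sigma>0 .$$

Here $A_0$ and $C$ are fixed, and $A_0$ and $G$ are symmetric. The entries $g_{ij}$, $i\le j$, are independent centered normal variables, of variance 1 for $i<j$ and 2 for $i=j$. The diagonal of $A$ does not enter $f$ when $B$ has zero diagonal.

Constants in $O(\cdot)$ depend only on $d$ and $\kappa$, and we may assume that $n$ is large. We count operations on real numbers and charge $O(n^3)$ for an eigenvalue computation. The hierarchy of cells depends only on the locations and is regarded as given.

We use four standard facts. First, comparison of densities gives, for symmetric $H$ and measurable $\Psi\ge0$,

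$$\mathbb E\,\Psi(G+H)=\mathbb E\,\Psi(G)\exp\big(\tfrac12\langle G,H\rangle-\tfrac14\|H\|_F^2\big). \tag{2.2}$$

Second, an $m$-dimensional space has a *net* of at most $9^m$ unit vectors $v$ such that $\|M\|\le2\max_v|v^tMv|$ for every symmetric operator $M$ on it [22, Chapter 4]. Hence, for constant $\beta\ge0$,

$$\mathbb E\,e^{\beta\sqrt n\|G\|}\le2\cdot9^ne^{4\beta^2n}=2^{O(n)}. \tag{2.3}$$

Third, comparison of volumes shows that for $y\in\mathbb R^m$ and $t\ge1$,

$$\#\{z\in\mathbb Z^m:\|z-y\|_1\le tm\}\le(3et)^m. \tag{2.4}$$

Finally, rectilinear and Euclidean distance matrices are negative semidefinite on $u^\perp$. They have trace zero, so in classes (R) and (E),

$$\|B\|_*=2\lambda_{\max}(B)=O(n). \tag{2.5}$$

## 3 Blockwise projection of QAP

A *node* $\nu$ of level $\ell$ assigns to each facility $i$ a cell $\nu(i)$, so that each cell $c$ receives a *group* of $|c|$ facilities. We identify $\nu$ with the set of permutations satisfying $\pi(i)\in\nu(i)$ for all $i$. The minimum of $f$ on this set is $f^*(\nu)$.

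Let $\bar X$ be the average of the permutation matrices in $\nu$. For each cell choose an orthonormal basis of the vectors supported on it with sum zero, and collect these bases as the columns of $V$. Define $W$ in the same way from the groups, and put $Q:=VV^t$. The next lemma applies the parametrization of [15] to each cell.

**Lemma 3.1** *For $\pi\in\nu$ we have $X=\bar X+WYV^t$, where $Y$ is orthogonal and block diagonal with one block per cell. Moreover $f=\varphi+l$ on $\nu$, where*

$$\varphi(\pi):=\langle A,(QBQ)^\pi\rangle=tr\,(W^tAW)Y(V^tBV)Y^t,$$

$$l(\pi):=\langle2A\bar XB+C,X\rangle-\langle A,\bar XB\bar X^t\rangle .$$

**Proof.** The matrix $I-Q$ averages over each cell, so $X(I-Q)=\bar X$. Also $X$ maps the zero-sum vectors on a cell isometrically onto those on its group. Thus $XV=WY$ with $Y$ as stated. Now substitute $X=\bar X+XQ$ in $f$, and use $XQ=X-\bar X$ in the cross terms. □

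In class (R) the quadratic term splits further. For a slab $S$ of direction $a$, let $B_S$ have entries $|p_a-q_a|$ for $p,q\in S$, and zero elsewhere. On two different slabs of direction $a$, the function $|p_a-q_a|$ is a function of $p$ plus a function of $q$, so the projection removes it. Therefore

$$V^tBV=\sum_SV^tB_SV .$$

In class (F) we let the index $S$ take a single value, the set of all locations, with $B_S:=B$. In both classes let $V_S$ and $W_S$ consist of the columns that belong to cells in $S$. Put $\hat A_S:=W_S^tAW_S$, $\hat B_S:=V_S^tB_SV_S$, and

$$PB(\nu):=\sum_S\langle\lambda(\hat A_S),\lambda(\hat B_S)\rangle_-+\min_{\pi\in\nu}l(\pi).$$

The last term is a linear assignment problem, so $PB(\nu)$ costs $O(n^3)$ operations. At level 0 in class (F) it is the bound of [15].

**Theorem 3.1** *We have $PB(\nu)\le f^*(\nu)$. Moreover,*

$$f^*(\nu)-PB(\nu)\le\begin{cases}2\kappa nk^{-2}\sum_S\|\hat A_S\|&\text{in class (R), for }k\le L,\\[2pt] 2dnk^{-2}\,\|W^tAW\|&\text{in class (F).}\end{cases}$$

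**Proof.** We have $\varphi=\sum_Str\,\hat A_SY_S\hat B_SY_S^t$ with orthogonal $Y_S$, so Theorem 2.1 gives the first claim. Evaluating $f$ at a minimizer of $l$ shows that the gap is at most $2\sum_S\|\hat A_S\|\,\|\hat B_S\|_*$.

In class (R), $\hat B_S$ is negative semidefinite and $tr\,B_S=0$. Hence

$$\|\hat B_S\|_*=tr\,(I-Q)B_S=\sum_{c\subseteq S}\frac1{|c|}\sum_{p,q\in c}|p_a-q_a|\le\frac{|S|}k\le\frac{\kappa n}{k^2}.$$

In class (F), $\|V^tBV\|_*\le\sum_a\|Qz_a\|^2\le dn/k^2$. □

We now describe the search tree. In classes (R) and (E) we use the levels with $k\le L$. By (2.1) and the arithmetic-geometric mean inequality, a node of the last level contains $\prod_c|c|!\le\prod_c|c|^{|c|}\le\kappa^n$ permutations. We solve it by enumeration.

In class (F) we skip the levels at which no cell splits, and stop when every cell consists of equal points. There $QBQ=0$, and a node is a linear assignment problem.

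In all classes there are at most $n$ levels, and a node has at most $2^{dn}$ children. Nodes of the last level receive their exact value as bound. Starting at the root, we repeatedly select an open node of least bound and *expand* it, that is, replace it by its children. We stop when a node of the last level is selected.

Some open node always contains an optimal permutation. So for any valid bound the search finds an optimum, and *it expands only nodes whose bound is at most $f^*$.*

## 4 Counting the nearly optimal nodes

Dividing $A$ and $C$ by $\sigma$, we write the objective as

$$f_G(\pi)=\langle G,B^\pi\rangle+h(\pi).$$

In this section $h$ may be any fixed function. Let $\pi[G]$ be the lexicographically first minimizer of $f_G$. Fix a level of the search tree and put

$$\eta:=(n/k)^{3/2}\ \text{ in class (R)},\qquad\eta:=n^{3/2}/k^2\ \text{ in classes (E) and (F)}.$$

For a node $\nu$ of this level, and for $t\ge0$, define

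$$t_\nu(G):=\frac{\min_\nu f_G-\min f_G}{\eta},\qquad w(t):=(1+t)^{-(d+1)n}.$$

We will often use that $t'=O(1+t)$ implies $w(t)\le2^{O(n)}w(t')$.

Call a symmetric matrix $H$ a *penalty* if, for all permutations $\pi_0$ and $\pi$,

$$\langle H^{\pi_0},B^\pi\rangle=\eta\,r(\pi_0,\pi)+\text{const},$$

where $r\ge0$ has the following properties.

**(P1)** $r(\pi_0,\pi)=O(1)$ if $\pi_0$ and $\pi$ lie in the same node.

**(P2)** For each $\pi_0$ and $t\ge1$, the set $\{\pi:r(\pi_0,\pi)\le t\}$ meets at most $O(t)^{dn}$ nodes.

Let $H_\nu$ and $r(\nu,\pi)$ be the averages of $H^{\pi_0}$ and $r(\pi_0,\pi)$ over $\pi_0\in\nu$.

**Lemma 4.1** *For a penalty $H$, and all $\pi$, $\nu$ and $G$,*

$$\sum_{\nu'}w(r(\nu',\pi))\le2^{O(n)}, \tag{4.1}$$

$$r(\nu,\pi[G+H_\nu])\le t_\nu(G)+O(1). \tag{4.2}$$

**Proof.** All nodes of the level have the same cardinality $m$, and $r(\pi_0,\pi)$ depends only on $\pi\circ\pi_0^{-1}$. So by (P2), for fixed $\pi$, at most $O(t)^{dn}m$ permutations $\pi_0$ satisfy $r(\pi_0,\pi)\le2t$. A node with $r(\nu',\pi)\le t$ contains at least $m/2$ of them. There are thus $O(t)^{dn}$ such nodes, and the sum in (4.1) is at most $\sum_{t=1}^\infty O(t)^{dn}t^{-(d+1)n}=2^{O(n)}$.

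The permutation $\pi[G+H_\nu]$ minimizes $f_G+\eta\,r(\nu,\cdot)$. Comparing it with a minimizer of $f_G$ on $\nu$, and using (P1), gives (4.2). □

**Lemma 4.2** *In classes (E) and (F) there is a penalty with $\|H\|_*=O(\sqrt n)$.*

**Proof.** Let $y_a:=(\pi(i)_a)_i$ be the $a$-th coordinate vector of $\pi$. We first show the following. For a subspace $U$ of dimension $m\le d+1$, the permutations with all $y_a$ within distance $O(\sqrt{tn}/k)$ of $U$ meet $O(t)^{dn}$ nodes.

Apply Cramer's rule to an $m\times m$ minor of largest modulus in a basis matrix of $U$. This gives indices $i_j$ and vectors $v_j$ with entries in $[-1,1]$ such that $y=\sum_{j=1}^my(i_j)v_j$ for all $y\in U$. Take for $y$ the projection of $ky_a$ on $U$. Each coefficient $y(i_j)$ is within $O(\sqrt{tn})$ of one of the $n$ numbers $kp_a$. Rounding the coefficients to integers therefore gives one of $O(n\sqrt{tn})^m$ vectors. The vector $\lfloor ky_a\rfloor$ is within $l_1$-distance $O(n\sqrt t)$ of it. By (2.4) there are $O(t)^n$ possibilities for $\lfloor ky_a\rfloor$, and these $d$ vectors determine the node.

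In class (F) let $\Sigma:=\sum_a\epsilon_az_az_a^t/\|z_a\|^2$ and $H:=-\sqrt n\,\Sigma$. Then $\|H\|_*=d\sqrt n$, and we can take

$$r(\pi_0,\pi):=\frac{k^2}n\sum_a(z_a^\pi)^t(I-\epsilon_a\Sigma^{\pi_0})z_a^\pi .$$

The matrix $I-\epsilon_a\Sigma^{\pi_0}$ has eigenvalues in $\{0,1,2\}$ and annihilates $z_a^{\pi_0}$. So $r\ge0$, and $r\le2d$ within a node. This matrix is the identity on the orthogonal complement of the range of $B^{\pi_0}$. Hence (P2) follows from the first step, with $U$ spanned by this range and $u$.

In class (E) let $H:=-B/\sqrt n$, whose nuclear norm is $O(\sqrt n)$ by (2.5). We can take

$$r(\pi_0,\pi):=\frac{k^2}{2n^2}\|B^\pi-B^{\pi_0}\|_F^2 ,$$

which is at most $2d$ within a node. Let $Z$ and $Z_0$ be the centered $n\times d$ coordinate matrices of $\pi$ and $\pi_0$. The matrix $-2ZZ^t$ arises from the squared distances by centering rows and columns. As distances are bounded, $r\le t$ implies $\|ZZ^t-Z_0Z_0^t\|_F=O(n\sqrt t/k)$.

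The $\varepsilon$-neighborhood of a hyperplane meets $O((\varepsilon+1/L)n)$ cubes of side $1/L$. By (2.1) and the Cauchy–Schwarz inequality it contains at most $n/2$ locations, for a small constant $\varepsilon$. Hence $Z^tZ\succeq\frac12\varepsilon^2nI$. If $P$ projects on the column space of $Z_0$, then

$$\|(I-P)Z\|_F\le O(n^{-1/2})\,\|(I-P)ZZ^t\|_F=O(\sqrt{tn}/k).$$

The first step, with $U$ spanned by $u$ and the columns of $Z_0$, gives (P2). □

In class (R) the error $\eta$ is larger, and we need a stronger penalty. Let $P_j$ be the orthogonal projection on the span of the indicator vectors of all slabs of level $j$. For $j\le0$ put $P_j:=uu^t/n$. The ranges increase with $j$. Define

$$\gamma:=\sqrt{n/k},\qquad H:=\frac\gamma2\sum_{s\ge0}4^{-s}(P_{\ell-s}-P_0). \tag{4.3}$$

For $j\le\ell$ the matrix $P_j^{\pi_0}$ depends only on the node $\nu$ of $\pi_0$, and we denote it by $P_j^\nu$. Let $\chi_{a,\tau}$ be the indicator vector of $\{i:\pi(i)_a<\tau\}$, and put

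$$\rho_j(\nu,\pi):=\sum_a\int_0^1\|(I-P_j^\nu)\chi_{a,\tau}\|^2d\tau,\qquad R(\nu,\pi):=\sum_{s\ge0}4^{-s}\rho_{\ell-s}(\nu,\pi).$$

**Lemma 4.3** *In class (R) the matrix (4.3) is a penalty, with $r=kR/n$ and $\|H\|_F^2\le dn$.*

**Proof.** Each $P_{\ell-s}-P_0$ is a projection of rank at most $dk$, which gives the norm bound. We have

$$B^\pi=\sum_a\int_0^1\big[\chi_{a,\tau}(u-\chi_{a,\tau})^t+(u-\chi_{a,\tau})\chi_{a,\tau}^t\big]d\tau .$$

So for symmetric $J$ with $Ju=0$,

$$\langle J,B^\pi\rangle=-2\sum_a\int_0^1\chi_{a,\tau}^tJ\chi_{a,\tau}\,d\tau. \tag{4.4}$$

Since $\rho_0$ is constant, $\langle H_\nu,B^\pi\rangle=\gamma R+\text{const}$, and $\gamma R=\eta r$.

Let $\pi\in\nu$ and $0\le j\le\ell$. Then $\chi_{a,\tau}$ differs from a vector in the range of $P_j^\nu$ only on the facilities of the level $j$ slab containing $\tau$, and there by at most 1. So $\rho_j\le dn2^{-j}$, and this also holds for $j<0$. Thus $r\le2d$, which is (P1).

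For (P2) fix $\nu$ and a direction $a$, and suppose that $r(\nu,\pi)\le t$. Put $P:=P_\ell^\nu$ and $\zeta_s:=\chi_{a,s/k}$ for $0\le s\le k$. If $(s-1)/k<\tau\le s/k$, then $\|\zeta_s-\chi_{a,\tau}\|^2$ is at most the size of the $s$-th slab. Averaging over $\tau$ and summing over $s$ gives

$$\sum_s\|(I-P)\zeta_s\|^2\le2k\rho_\ell+2n\le4tn .$$

Express the vectors $P\zeta_1,\dots,P\zeta_k$ in a fixed orthonormal basis of the range of $P$. There are at most $dk^2\le dn$ coefficients in all. Round them to integers, obtaining vectors $v_s$ with

$$\sum_s\|\zeta_s-v_s\|^2\le4tn+dn. \tag{4.5}$$

We have $\zeta_0=0$ and $\sum_s\|P(\zeta_s-\zeta_{s-1})\|^2\le n$. So the successive differences of the rounded coefficients have total $l_1$-norm at most $2dn$. By (2.4) only $2^{O(n)}$ sequences $(v_s)$ can occur.

Now round each entry of each $v_s$ to the nearer of 0 and 1. By (4.5) this recovers all but $O(tn)$ entries of the $\zeta_s$. Given $(v_s)$, the integer vector $\sum_s\zeta_s$ thus lies in a known $l_1$-ball of radius $O(tn)$, and has $O(t)^n$ possible values. It determines the slab of direction $a$ of every facility. Multiplying over the directions proves (P2). □

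**Theorem 4.1** *In each of the three classes, at each level and for every $h$,*

$$\sum_\nu\mathbb E\,w(t_\nu(G))\le2^{O(n)}. \tag{4.6}$$

*Moreover:*

*a) In classes (E) and (F), (4.6) remains true with an extra factor $e^{\beta\sqrt n\|G\|}$ in the expectation, for $0\le\beta=O(1)$.*

*b) In class (R), (4.6) remains true with $\max_Jw(t_\nu(G+J))$ in place of $w(t_\nu(G))$. Here $J$ ranges over the symmetric matrices with $JP_\ell^\nu=0$ and $\|J\|\le\gamma/4$.*

**Proof.** It suffices to prove a) and b).

a) Take $H$ from Lemma 4.2, so that $\|H_\nu\|\le\|H_\nu\|_*=O(\sqrt n)$. By (4.2) and then (2.2),

$$\begin{aligned}\mathbb E\,w(t_\nu(G))e^{\beta\sqrt n\|G\|}&\le2^{O(n)}\,\mathbb E\,w\big(r(\nu,\pi[G+H_\nu])\big)e^{\beta\sqrt n\|G+H_\nu\|}\\&\le2^{O(n)}\,\mathbb E\,w\big(r(\nu,\pi[G])\big)e^{O(\sqrt n)\|G\|}.\end{aligned}$$

Sum over $\nu$, and apply (4.1) and (2.3).

b) Here the nuclear norm of $H$ is too large for that argument, and we use induction over the levels. Put

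$$N_\ell(s):=\sum_\nu\mathbb E\,w\big(r(\nu,\pi[G+sH_\nu])\big)=e^{-s^2\|H\|_F^2/4}\sum_\nu\mathbb E\,w\big(r(\nu,\pi[G])\big)e^{s\langle G,H_\nu\rangle/2}.$$

By (4.1), $N_\ell(0)\le2^{O(n)}$. The Cauchy–Schwarz inequality, applied to the second expression, gives

$$N_\ell(\tfrac12)\le e^{\|H\|_F^2/16}\sqrt{N_\ell(0)N_\ell(1)}\le2^{O(n)}\sqrt{N_\ell(1)}. \tag{4.7}$$

Let $\ell\ge4$, and let $\nu'$ be the ancestor of $\nu$ at level $\ell-4$. Write $R:=R(\nu,\cdot)$ and $R':=R(\nu',\cdot)$, each defined at its own level. Since $\rho_j$ decreases with $j$, we have $R\le R'$. Dropping the first four terms of $R$ shows that $R'\le256R$.

At level $\ell-4$ the number $\gamma$ is replaced by $4\gamma$. Hence $\pi:=\pi[G+H_\nu]$ minimizes $f_G+\gamma R$, while $\pi':=\pi[G+\frac12H_{\nu'}]$ minimizes $f_G+2\gamma R'$. Adding the two optimality inequalities gives

$$R(\pi)+2R'(\pi')\le R(\pi')+2R'(\pi).$$

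It follows that $R'(\pi')\le2R'(\pi)\le512R(\pi)$, that is, $r(\nu',\pi')\le32\,r(\nu,\pi)$. Each $\nu'$ has at most $2^{4dn}$ descendants at level $\ell$. With (4.7) we obtain, for a constant $K$ independent of $\ell$,

$$N_\ell(1)\le2^{O(n)}N_{\ell-4}(\tfrac12)\le K^n\sqrt{N_{\ell-4}(1)} .$$

For $\ell\le3$ there are at most $2^{3dn}$ nodes. By induction, $N_\ell(1)\le\max(K^{2n},2^{3dn})$ at every level.

Finally let $J$ be as in b). By (4.4), $|\langle J,B^{\pi}\rangle|\le2\|J\|\rho_\ell\le\frac12\eta\,r(\nu,\pi)$ for every $\pi$. Let $\pi_0$ minimize $f_{G+J}$ on $\nu$, and again take $\pi:=\pi[G+H_\nu]$. Then

$$r(\nu,\pi)-r(\nu,\pi_0)\le\frac{f_G(\pi_0)-f_G(\pi)}\eta\le t_\nu(G+J)+\frac{r(\nu,\pi_0)+r(\nu,\pi)}2 .$$

So $r(\nu,\pi)\le2t_\nu(G+J)+6d$ for all such $J$ simultaneously. The sum in b) is therefore at most $2^{O(n)}N_\ell(1)$. □

## 5 Running times derived from the projected program

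**Theorem 5.1** *Let $B$ be in class (R) or (F), let $C$ be arbitrary, and let $A=\mu uu^t+\sigma G$ with $\mu\in\mathbb R$ and $\sigma>0$. Then the search of Section 3 with the bound $PB(\nu)$ solves QAP in $2^{O(n)}$ expected operations.*

**Proof.** We may take $\sigma=1$. Since $W^tu=0$, we have $\hat A_S=W_S^tGW_S$. It suffices to bound, at each level, the expected number of nodes with $PB(\nu)\le f^*$.

In class (F), Theorem 3.1 shows that such a node has $t_\nu(G)\le2d\|G\|/\sqrt n$. Hence $w(t_\nu(G))\,e^{2d(d+1)\sqrt n\|G\|}\ge1$, and Theorem 4.1 a) applies.

In class (R), Theorem 3.1 gives $t_\nu(G)\le2\kappa(\gamma/n)\sum_S\|\hat A_S\|$ for such a node. For each slab with $W_S$ nonempty, fix a net in the column space of $W_S$. Let $\mathcal J_\nu$ consist of all matrices

$$J=\frac\gamma{4d}\sum_S\pm v_Sv_S^t$$

with $v_S$ in the respective nets. Then $|\mathcal J_\nu|\le18^{dn}$. The $v_S$ of one direction have disjoint supports, so $\|J\|\le\gamma/4$ and $\|J\|_F^2\le n$. Each $v_S$ sums to zero on every group, so $JP_\ell^\nu=0$.

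By the net property, $\max_J\langle G,J\rangle\ge\frac\gamma{8d}\sum_S\|\hat A_S\|$. Thus $PB(\nu)\le f^*$ implies $n\,t_\nu(G)\le16d\kappa\max_J\langle G,J\rangle$, and therefore

$$\frac1{w(t_\nu(G))}\le2^{O(n)}e^{n\,t_\nu(G)/(32d\kappa)}\le2^{O(n)}\sum_{J\in\mathcal J_\nu}e^{\langle G,J\rangle/2}.$$

The set $\mathcal J_\nu$ does not depend on $G$. So (2.2) yields

$$\Pr[PB(\nu)\le f^*]\le2^{O(n)}\sum_{J\in\mathcal J_\nu}\mathbb E\,w(t_\nu(G))e^{\langle G,J\rangle/2}\le2^{O(n)}\,\mathbb E\max_{J\in\mathcal J_\nu}w(t_\nu(G+J)).$$

Sum over $\nu$ and apply Theorem 4.1 b). □

For general $A_0$ the eigenvalues of $\hat A_S$ may be too large. We keep the decomposition $f=\varphi+l$, but now spend $2^{O(n)}$ operations on a node.

For $p,p'$ in one cell put $\Delta(p,p'):=(k\|p-p'\|_\infty)^{1/2}\le1$. We need numbers $\Lambda_{cc'}$ such that

$$|b_{pq}-b_{p'q}-b_{pq'}+b_{p'q'}|\le\Lambda_{cc'}\,\Delta(p,p')\,\Delta(q,q')\qquad(p,p'\in c,\ q,q'\in c'). \tag{5.1}$$

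The following choices are valid.

- In class (F), take $\Lambda_{cc'}:=d/k^2$.
- In class (R), take $\Lambda_{cc'}:=2d/k$ if $c$ and $c'$ lie in a common slab, and 0 otherwise.
- In class (E), take $\Lambda_{cc'}:=2d/(k^2\max(D,1/k))$, where $D$ is the distance between the two cubes.

The first follows from bilinearity. For a norm, the left side of (5.1) is at most $2\min(\|p-p'\|,\|q-q'\|)$. In class (R) it vanishes if there is no common slab. In class (E) it is also at most $\|p-p'\|_2\|q-q'\|_2/D$, because the Hessian of $\|z\|_2$ has norm $1/\|z\|_2$.

Fix a node $\nu$. Write $\Lambda_{ij}:=\Lambda_{\nu(i)\nu(j)}$ and

$$\Theta(\nu):=\Big(n\sum_{i,j}a_{ij}^2\Lambda_{ij}^2\Big)^{1/2}.$$

Let $\tilde b(p,q)$ denote the entries of $QBQ$. They have the same mixed differences (5.1) as $B$, and $\tilde b(p,\cdot)$ sums to zero on each cell. An *assignment* of a set $I$ of facilities is an injection $\pi$ with $\pi(i)\in\nu(i)$ for $i\in I$. Its *field* is

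$$\Phi^\pi_j(q):=\sum_{i\in I}a_{ij}\tilde b(\pi(i),q)\qquad(1\le j\le n,\ q\in\nu(j)).$$

We measure fields by $\|\Phi\|:=\sum_j\max_{q\in\nu(j)}|\Phi_j(q)|$. For $\pi,\pi'\in\nu$ and $\Phi:=\Phi^\pi-\Phi^{\pi'}$, symmetry of $A$ and $B$ gives $\varphi(\pi)-\varphi(\pi')=\sum_j[\Phi_j(\pi(j))+\Phi_j(\pi'(j))]$. Hence

$$|\varphi(\pi)-\varphi(\pi')|\le2\|\Phi^\pi-\Phi^{\pi'}\|. \tag{5.2}$$

The next lemma estimates fields by sampling, as in [3], using the randomized telescoping of [19].

**Lemma 5.1** *There is a constant $K_0=K_0(d)$ such that, for each integer $m\ge0$, the fields of the assignments of $I$ are covered by $2^{O((m+1)|I|)}$ balls of radius $K_02^{-m/2}\Theta(\nu)$.*

**Proof.** Choose a representative location in each cell of each level. Let $p^{(s)}$ represent the cell of level $\ell+s$ that contains $p$. For large $s$ it is the same point as $p$.

Fix an assignment and write $p_i:=\pi(i)$. Let $T_i$ be independent integer variables with $\Pr[T_i\ge s]=2^{-s/2}$ for $s\ge0$. Put

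$$\xi_{ij}(q):=a_{ij}\sum_{s=1}^{T_i}2^{s/2}\big[\tilde b(p_i^{(m+s)},q)-\tilde b(p_i^{(m+s-1)},q)\big],$$

$$\tilde\Phi_j(q):=\sum_{i\in I}\big[a_{ij}\tilde b(p_i^{(m)},q)+\xi_{ij}(q)\big].$$

Then $\mathbb E\tilde\Phi=\Phi^\pi$. By (5.1),

$$|\xi_{ij}(q)-\xi_{ij}(q')|\le\beta_{ij}\Delta(q,q'),\qquad\beta_{ij}:=2^{(1-m)/2}T_i|a_{ij}|\Lambda_{ij}.$$

By symmetrization, $\mathbb E\max_q|\tilde\Phi_j(q)-\Phi_j^\pi(q)|\le2\,\mathbb E\max_q|\psi(q)|$, where $\psi:=\sum_i\pm\xi_{ij}$ with independent uniform signs.

Condition on the $T_i$. As $q$ varies, $\psi(q^{(s+1)})-\psi(q^{(s)})$ runs through at most $2^{d(s+1)}$ sums with random signs. Each has variance at most $2^{-s}\sum_i\beta_{ij}^2$. By Hoeffding's inequality, their largest modulus has mean $O(\sqrt{s+1}\,2^{-s/2})(\sum_i\beta_{ij}^2)^{1/2}$. Summing over $s$ bounds the expected oscillation of $\psi$. Since $\psi$ sums to zero on $\nu(j)$, we get $\mathbb E\max|\psi|=O((\sum_i\beta_{ij}^2)^{1/2})$.

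Now average over the $T_i$, using $\mathbb ET_i^2=O(1)$, and apply the Cauchy–Schwarz inequality to the sum over $j$. This gives

$$\mathbb E\|\tilde\Phi-\Phi^\pi\|=O(2^{-m/2}\Theta(\nu)).$$

Also $\mathbb ET_i<3$. By Markov's inequality, some outcome has $\sum_iT_i\le9|I|$ and an error at most three times the mean. The field $\tilde\Phi$ is determined by the $T_i$ and the cubes of level $\ell+m+T_i$ containing the $p_i$. Over all assignments, there are at most $2^{10|I|}2^{d(m+9)|I|}$ such data with $\sum_iT_i\le9|I|$. □

**Lemma 5.2** *In $2^{O(n)}$ operations one can compute a number $RB(\nu)$ with*

$$RB(\nu)\le f^*(\nu)\le RB(\nu)+8K_0\Theta(\nu).$$

**Proof.** We divide and conquer over subsets, as in [14]. Split the facilities recursively into nearly equal halves. A set $I$ at depth $s$ has at most $2n/2^s$ elements. Put $\varepsilon_s:=K_04^{-s}\Theta(\nu)$. By Lemma 5.1 with $m=4s$, the fields of $I$ are covered by $2^{O(n)}$ balls of radius $\varepsilon_s$.

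The *linear cost* of an assignment of $I$ is $\sum_{i\in I}(2A\bar XB+C)_{i\pi(i)}$. For each $I$ in the recursion and each set $T$ of $|I|$ locations, we build a list of assignments of $I$ onto $T$. For singletons we list the assignment if it exists. Otherwise we combine the lists of the two halves of $I$, over all splittings of $T$. We scan the combinations in order of increasing linear cost. A combination is kept if its field is at distance more than $2\varepsilon_s$ from the fields of all those already kept.

Each covering ball contains at most one kept field. So all lists have size $2^{O(n)}$, and the total work is $2^{O(n)}$.

A discarded assignment can be replaced by a kept one with the same image and no larger linear cost. This changes the field by at most $2\varepsilon_s$. Fields and linear costs are additive. So by induction, for every $\pi\in\nu$ the final list contains a $\pi'$ with $l(\pi')\le l(\pi)$ and

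$$\|\Phi^\pi-\Phi^{\pi'}\|\le\sum_{s\ge0}2^s\cdot2\varepsilon_s=4K_0\Theta(\nu).$$

By (5.2), the least value of $f$ on the final list, minus $8K_0\Theta(\nu)$, has the required property. □

**Theorem 5.2** *Let $A=A_0+\sigma G$, where $A_0$ is any symmetric matrix with entries in $[-1,1]$ and $0<\sigma\le1$. Let $C$ be arbitrary. The search of Section 3 with the bound $RB(\nu)$ solves QAP in*

$$(2/\sigma)^{O(n)}$$

*expected operations in classes (R) and (F), and in class (E) with $d\ge3$. In class (E) with $d=2$ it uses $(\sigma^{-1}\log n)^{O(n)}$ expected operations.*

**Proof.** Divide $A$ and $C$ by $\sigma$ and fix a level. The numbers $M_1:=\sum_{i,j}\Lambda_{ij}^2$ and $M_2:=\max\Lambda_{ij}^2$ do not depend on the node. We claim that

$$n(M_1+M_2\,n\log n)=O(\alpha^2\eta^2), \tag{5.3}$$

where $\alpha:=\sqrt{\log n}$ in the Euclidean plane and $\alpha:=1$ otherwise.

In class (F) this is immediate. In class (R) at most $d\kappa n^2/k$ pairs share a slab. So $M_1=O(n^2/k^3)$ and $M_2=O(k^{-2})$, and (5.3) follows from $k\le\sqrt n$.

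In class (E), for $D\ge1/k$, each cube of side $1/L$ has $O(D^dn)$ such cubes within distance $O(D)$. By (2.1) and $2|c||c'|\le|c|^2+|c'|^2$, there are $O(D^dn^2)$ pairs of locations within distance $O(D)$. Summing over the powers of two $D$ between $1/k$ and $O(1)$ gives

$$M_1=O\Big(n^2k^{-4}\sum_DD^{d-2}\Big)=O(\alpha^2n^2k^{-4}).$$

Together with $M_2=O(k^{-2})$ and $k^d\le n$, this proves (5.3).

A standard normal $g$ satisfies $\mathbb Ee^{\theta g^2}\le e^{2\theta}$ for $0\le\theta\le\frac14$. Markov's inequality with exponent $1/(8M_2)$ therefore gives, for each node,

$$\Pr\Big[\sum_{i,j}g_{ij}^2\Lambda_{ij}^2>4M_1+24M_2\,n\log n\Big]\le n^{-3n}.$$

Outside this event, $a_{ij}^2\le2\sigma^{-2}+2g_{ij}^2$ and (5.3) give $\Theta(\nu)=O(\alpha\eta/\sigma)$. By Lemma 5.2 the node is then expanded only if $t_\nu(G)\le t_0$, for some fixed $t_0=O(\alpha/\sigma)$. By (4.6) the expected number of expanded nodes of the level is at most

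$$n!\,n^{-3n}+2^{O(n)}/w(t_0)=O(\alpha/\sigma)^{(d+1)n}.$$

There are at most $n$ levels, and each expansion costs $2^{O(n)}$ operations. □

## 6 Comparison with the Gilmore–Lawler bound and Discussion

One may ask whether Theorem 5.1 is due to the branching rule alone. It is not.

A *block node* is defined like a node, but from an arbitrary partition of the locations into blocks. This includes our nodes, as well as the usual subproblems obtained by fixing assignments. Call a facility *free* if its block has at least two locations. The Gilmore–Lawler bound of a block node is

$$GLB(\nu):=\min_{\pi\in\nu}\sum_i\min_{\pi_i}\sum_ja_{ij}\,b_{\pi(i)\pi_i(j)} .$$

For free $i$, the inner minimum is over $\pi_i\in\nu$ with $\pi_i(i)=\pi(i)$. For the other $i$ we take $\pi_i=\pi$. For subproblems with fixed assignments and $C=0$ this is the classical bound.

**Theorem 6.1** *Let $B$ be the rectilinear distance matrix of the $\sqrt n\times\sqrt n$ grid, let $C=0$, and let $A=\mu uu^t+\sigma G$. With probability tending to one, every block node with $GLB(\nu)\ge f^*$ contains $2^{O(n)}$ permutations. Hence every Branch and Bound tree of block nodes that is pruned by GLB has at least $n!/2^{O(n)}$ leaves.*

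**Proof.** The term $\mu uu^t$ adds the same constant to $f$ and GLB, so take $A=G$. Scale the grid to spacing $n^{-1/2}$.

Let $\pi\in\nu$, let $\Omega$ be the set of locations of the free facilities, and let $\mathcal M$ be a set of disjoint pairs of locations, each pair within a block. For each free $i$ we may obtain $\pi_i$ from $\pi$ by exchanging any pairs of $\mathcal M$ that avoid $\pi(i)$. Thus $GLB(\nu)\le f(\pi)-\Gamma$, where

$$\Gamma:=\sum\big[(g_{ij}-g_{ij'})(b_{qp}-b_{qp'})\big]_+ .$$

The sum runs over $\{p,p'\}=\{\pi(j),\pi(j')\}\in\mathcal M$ and $q=\pi(i)\in\Omega\setminus\{p,p'\}$. Let $m:=\sum|b_{qp}-b_{qp'}|$, over the same range.

We have $\mathbb E\Gamma\ge m/2$. Each independent entry of $G$ occurs in at most two terms, and $|b_{qp}-b_{qp'}|\le2$. So $\Gamma$ is $\sqrt{8m}$-Lipschitz in these entries. Gaussian concentration gives $\Pr[\Gamma<m/4]\le e^{-m/256}$. There are at most $2^n(n!)^2$ triples $(\pi,\Omega,\mathcal M)$. So with probability tending to one, $\Gamma\ge m/4$ for all triples with $m\ge n^{3/2}$.

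By (2.3) and (2.5), also $f(\pi)-f^*\le2\|G\|\,\|B\|_*=O(n^{3/2})$ for all $\pi$, with probability tending to one. On these two events, $GLB(\nu)\ge f^*$ forces $m=O(n^{3/2})$ for every choice of $\mathcal M$.

For $p\in\Omega$ let $s(p)$ be the size of its block. Let $n\,\omega(p)\ge1$ be the least number of points of $\Omega$ in one of the four closed quadrants at $p$. If $q$ lies in a quadrant at $p$ pointing away from $p'$, then $|b_{qp}-b_{qp'}|=\|p-p'\|_1$. So the pair $\{p,p'\}$ contributes at least $(n\max(\omega(p),\omega(p'))-1)\|p-p'\|_1$ to $m$.

In a block of size $s\ge2$, join the points at distance at least $\frac15\sqrt{s/n}$. This graph has minimum degree at least $s/2$. By Dirac's theorem it has a Hamiltonian cycle, or it is a single edge. So it has a matching that misses at most one point, and we may take that point to have least $\omega$. The union $\mathcal M$ of these matchings gives

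$$\sum_{p\in\Omega}\omega(p)\sqrt{s(p)}=O\big((m+n)/\sqrt n\big)=O(n). \tag{6.1}$$

Next let $1/n\le\theta\le1$, and divide the unit square into $g\times g$ equal squares, where $g:=\lceil\theta^{-1/3}\rceil$. Call a square heavy if it contains more than $\theta n$ points of $\Omega$. Fix one of the four quadrant directions. A point of $\Omega$ with at most $\theta n$ points of $\Omega$ in that quadrant lies in a square that is not heavy, or in the last heavy square of its diagonal in that direction. Hence

$$\#\{p\in\Omega:\omega(p)\le\theta\}=O(g^2\theta n+n/g)=O(\theta^{1/3}n),$$

and so $\sum_{p\in\Omega}\log(1/\omega(p))=O(n)$. With (6.1) we conclude that

$$\log|\nu|\le\sum_{p\in\Omega}\log s(p)\le2\sum_{p\in\Omega}\Big[\omega(p)\sqrt{s(p)}+\log\frac1{\omega(p)}\Big]=O(n).$$

The leaves of a completed search satisfy $GLB\ge f^*$ and cover all $n!$ permutations. □

On the square grid with Gaussian flows, then, the same branching rule needs factorial work with GLB and single-exponential expected work with the projection bound. This gives an asymptotic justification for the proposal in [15] to use PB in Branch and Bound.

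We close with the limits of these results. The constants in the exponents are large, the search uses exponential space, and we report no computations. The proofs use a Gaussian component in the flows. They do not cover the integer flows of the test problems in [15], and they give no worst-case bound. We do not know whether condition (2.1) can be dropped in classes (R) and (E), or whether the factor $(\log n)^{O(n)}$ is needed in the Euclidean plane.
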